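# Outlier detection in functional data without swamping

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a fixed fraction of a sample is outlying, the usual robust estimates of the mean and covariance are biased, and the false positive rate of a rule built on them is unknown. We show that the bias can be made harmless. Suppose that the curves have Gaussian errors with a common unknown covariance operator, and that fewer than half have arbitrarily shifted means. The population version of a Gaussian-weighted fit then overestimates the covariance by at least the outer product of its location error. New Gaussian tail inequalities turn this into level control: for the chi-squared rule on any projections at levels up to 8%, and for Hilbert norms at levels up to 2·5%. For arbitrary norms and levels up to 5%, control holds up to the outlier fraction $2/(\pi+2)$, which is sharp for this fit. Given a bound on the outlier fraction, an explicit ridge yields finite-sample control of false positive, familywise and false discovery rates for projection-based rules. In large samples the estimates stay bounded whatever the shifts, and they are root-$n$ accurate when the outliers are few or remote. Otherwise the tests can be conservative. In contrast, the Bonferroni rule based on the minimum covariance determinant can have familywise error rate tending to one.

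*Some key words*: Empirical null; False discovery rate; Gaussian comparison inequality; Masking; Mean-shift outlier; Reweighting; Swamping.

## 1. INTRODUCTION

Outlying curves can hide one another, which is called masking, and can make regular curves look outlying, which is called swamping. High-breakdown estimators address the first problem. We are concerned with the second, in the model

$$
X_i(t)=\mu_i(t)+\varepsilon_i(t),\qquad \mu_i=\mu_0\quad(i\notin\mathcal O_N),\qquad i=1,\ldots,N. \tag{1}
$$

The errors are independent centred Gaussian elements of $L^2(\mathcal T)$ with a common covariance operator $\Sigma$. The mean $\mu_0$, the operator $\Sigma$, the outlier set $\mathcal O_N$ and the outlying means are unknown. The outlying means are arbitrary fixed functions; random disturbances independent of the errors are covered by conditioning. Any separable Hilbert space, such as a space of grid values, may replace $L^2(\mathcal T)$.

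For this model, Ren et al. (2017) select a trimmed subset, compute $d$ standardized principal component scores, and compare their sum of squares with a $\chi^2_d$ quantile. Their false positive rates are close to nominal in simulations. The justification assumes a consistent estimate of $\mu_0$ and eigenvalue estimates that converge faster than $1/\log N$. Multivariate rules based on the minimum covariance determinant are calibrated by approximations derived for samples without outliers (Hardin & Rocke, 2005; Cerioli, 2010). Neither approach determines the false positive rate when many outliers overlap the regular observations.

One remedy is to estimate the null distribution consistently (Jin & Cai, 2007). However, even for scalar data, the minimax errors of the null mean and variance are of orders $(\log N)^{-1/2}$ and $(\log N)^{-1}$ when a fixed fraction of the means is shifted (Kotekal & Gao, 2025). The eigenvalue assumption above therefore cannot hold uniformly over the shifts. Confidence intervals for the null mean pay a further price when the outlier fraction is unknown (Wang et al., 2026). The multivariate estimator of Diakonikolas et al. (2025) requires a known covariance. For arbitrary outliers, Roquain & Verzelen (2022) showed that the oracle Benjamini–Hochberg procedure can be mimicked only when there are $o(N/\log N)$ of them.

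Our aim is to control swamping without estimating the null distribution consistently. There are two ingredients. First, we prove that a Gaussian-weighted fit $(m,S)$ satisfies

$$
S\succeq\Sigma+\frac{1-\rho}{\rho}\,(m-\mu_0)\otimes(m-\mu_0) \tag{2}
$$

whenever the outlier fraction is at most $\rho<1/2$. Outliers can thus move the centre only by inflating the covariance in the same direction. Second, we prove that at conventional levels this inflation compensates for the displacement. Combining the two gives, to our knowledge, the first finite-sample error control in model (1) that tolerates any outlier fraction below one half, is not defeated by masking, and costs only a root-$n$ correction on clean data.

Exponential weighting is an established robust method (Windham, 1995; Fujisawa & Eguchi, 2008), and our fit is a smoothed form of the central matching of Efron (2004). Diakonikolas et al. (2025) used the fact that Gaussian weights preserve the mean-shift structure. Bashari et al. (2025) observed that contamination tends to make conformal tests conservative, at the cost of power. The scalar threshold $\surd3$ that underlies Theorem 2(i) appears in Armstrong et al. (2022), and our interpolation argument is in the spirit of Székely & Bakirov (2003). The new results are (2), the multivariate tail inequalities, and their consequences for detection.

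## 2. METHODS AND PROPERTIES

### 2·1. *Gaussian reweighting*

Let $X_1,\ldots,X_n$ be a reference sample from (1) containing at most $\rho n$ outliers, where $0<\rho<1/2$. For a bandwidth $h>0$, put

$$
w_j(m)=\exp\Big(-\frac{\|X_j-m\|^2}{2h^2}\Big),\qquad
\hat K(m)=\frac1n\sum_{j=1}^n w_j(m),\qquad
\hat C(m)=\frac{\sum_j w_j(m)(X_j-m)^{\otimes2}}{\sum_j w_j(m)},
$$

where $x^{\otimes2}=x\otimes x$. Let $K(m)=E\{\hat K(m)\}$, and define $C(m)$ by replacing the numerator and denominator of $\hat C(m)$ by their expectations. We write $A\preceq B$ when $B-A$ is nonnegative definite. Norms of operators are operator norms unless marked otherwise.

DEFINITION 1. *The Gaussian-weighted fit is $(m,S)$, where $m$ is a global maximizer of $K$ and $S=C(m)\{I-C(m)/h^2\}^{-1}$.*

Each eigenvalue $\lambda$ of the weighted covariance is thus replaced by $\lambda/(1-\lambda/h^2)$. This takes the place of the scalar consistency factor used after trimming, and it gives $(m,S)=(\mu_0,\Sigma)$ in the absence of outliers.

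THEOREM 1. *In model (1), let the outlier fraction be at most $\rho<1/2$. For every $h>0$ and every global maximizer $m$ of $K$, we have $\|C(m)\|<h^2$ and*

$$
\Sigma+\frac{1-\rho}{\rho}(m-\mu_0)^{\otimes2}\ \preceq\ S\ \preceq\ \Sigma+\frac{\rho}{1-2\rho}(\Sigma+h^2I).
$$

The lower bound will prevent swamping and the upper bound masking. Neither involves the dimension, an eigenvalue gap or the sizes of the shifts. The main step is to show that, at a global maximizer, the regular curves carry at least a fraction $1-\rho$ of the total weight.

### 2·2. *Threshold rules*

A regular curve is distributed about the fitted centre as $\varepsilon-b$, where $b=m-\mu_0$. Its outlyingness is judged against $\xi\sim N(0,S)$. The next theorem compares the two distributions.

THEOREM 2. *Let $\varepsilon\sim N(0,\Sigma)$ and $\xi\sim N(0,S)$ in a separable Hilbert space, with $S\succeq\Sigma+\kappa\,b^{\otimes2}$.*

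*(i) If $\kappa=1$, the space is $\mathbb R^d$ and $S$ is invertible, then*

$$
\mathrm{pr}\{(\varepsilon-b)^{\mathrm T}S^{-1}(\varepsilon-b)>t\}\le\mathrm{pr}(\chi^2_d>t)\qquad(t\ge d+2).
$$

*This covers all levels up to $0.083$, for every $d$. For each $0<t<d+2$ the inequality can fail.*

*(ii) If $\kappa=1$ and $q(x)=\|Bx\|$ for a bounded operator $B$, then for all $t\ge0$,*

$$
\min\big[\mathrm{pr}\{q(\varepsilon-b)>t\},\ \alpha_*\big]\le\mathrm{pr}\{q(\xi)>t\}, \tag{3}
$$

*with $\alpha_*=\mathrm{pr}(\chi^2_1>5)>0.025$.*

*(iii) If $\kappa=\pi/2$ and $q$ is any continuous seminorm, then (3) holds with $\alpha_*=0.055$.*

By (3), a threshold of nominal level $\alpha<\alpha_*$ has true level at most $\alpha$. Theorem 1 supplies $\kappa=1$ for every $\rho<1/2$, and $\kappa=\pi/2$ for $\rho\le2/(\pi+2)\approx0.389$. The operator inequality is preserved by linear maps, so part (i) applies to the scores on any $d$ functions. These need not be close to eigenfunctions of $\Sigma$. Part (iii) covers rules based on simultaneous bands.

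### 2·3. *A finite-sample procedure*

Sampling error is absorbed by a ridge that can be computed from the data. Fix $h$, the bound $\rho$, a failure probability $\gamma\in(0,1)$ and $\kappa\in\{1,\pi/2\}$, and put

$$
e_n=n^{-1/2}\big[1+\{\log(1/\gamma)\}^{1/2}\big].
$$

*Algorithm* 1. Gaussian-weighted outlier test.

*Step* 1. Find a global maximizer $\hat m$ of $\hat K$. Set $\eta=e_n/\hat K(\hat m)$ and $\tilde C=\hat C(\hat m)+7\eta h^2I$.

*Step* 2. If $\|\tilde C\|\ge h^2$ or $\rho+\eta/(1-2\rho)>1/(1+\kappa)$, stop and give every curve the $p$-value one. Otherwise set $\hat S=\tilde C(I-\tilde C/h^2)^{-1}$.

*Step* 3. Using the reference sample in any way, choose $d$, a bounded linear map $A$ onto $\mathbb R^d$, and a norm $q$ on $\mathbb R^d$.

*Step* 4. For a curve $X$ outside the reference sample, report the probability that $q(\xi)$ exceeds the observed value of $q\{A(X-\hat m)\}$, where $\xi\sim N(0,A\hat SA^*)$.

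The chi-squared rule takes $q(x)^2=x^{\mathrm T}(A\hat SA^*)^{-1}x$. For example, $A$ may extract the scores on the leading eigenfunctions of $\hat C(\hat m)$. We call a level $\alpha$ *admissible* in any of three cases:

- $\alpha\le0.08$, and the chi-squared rule is used;
- $\alpha\le0.025$, and $q$ comes from an inner product;
- $\alpha\le0.05$, and $\kappa=\pi/2$.

THEOREM 3. *Let the reference sample follow (1) with at most $\rho n$ outliers, $\rho<1/2$. For every $n$, $h$ and $\Sigma$, with probability at least $1-\gamma$, either Algorithm 1 stops or*

$$
\hat S\succeq\Sigma+\kappa(\hat m-\mu_0)^{\otimes2}. \tag{4}
$$

*Consequently, the following hold for curves from (1) and every admissible $\alpha$.*

*(i) A regular curve outside the reference sample has $p$-value at most $\alpha$ with probability at most $\alpha+\gamma$.*

*(ii) Suppose that $|\mathcal O_N|\le\rho(N-1)$, and test each of the $N$ curves at level $\alpha/N$, using the other $N-1$ as reference and $\gamma/N$ in place of $\gamma$. The familywise error rate is at most $\alpha+\gamma$.*

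*(iii) The procedure of Benjamini & Hochberg (1995) at level $\alpha$, applied to any fixed batch of curves outside the reference sample, has false discovery rate at most $\alpha+\gamma$.*

A procedure that never flags anything is also valid, so power must be considered. The overlap between the outliers and the regular curves is measured by

$$
\omega=\frac1n\sum_{j\le n,\ j\in\mathcal O_N}\exp\Big\{-\frac{\|\mu_j-\mu_0\|^2}{4(\|\Sigma\|+h^2)}\Big\}\le\rho .
$$

THEOREM 4. *In the setting of Theorem 3, suppose that $\rho<1/(1+\kappa)$ and $\operatorname{tr}\Sigma\le Mh^2$. There is a constant $C_0$, depending only on $\rho$, $\kappa$ and $M$, with the following property. If $e_n\le1/C_0$, then with probability at least $1-\gamma$ the algorithm does not stop, (4) holds, and*

$$
\|\hat m-\mu_0\|/h+\|\hat S-\Sigma\|/h^2\le C_0(\omega+e_n).
$$

Since $\omega\le\rho$, the estimates stay bounded whatever the shifts. With orthonormal scores, the chi-squared rule with threshold $t$ therefore flags $X$ as soon as $\|A(X-\mu_0)\|$ exceeds a fixed multiple of $h(1+t^{1/2})$, regardless of the other outliers. If the outliers are few or remote, so that $\omega=O(e_n)$, the estimates have the parametric rate. This holds even if the specified bound $\rho$ is close to one half.

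Both theorems survive the arbitrary replacement of $k$ reference curves if $e_n$ is increased by $2^{1/2}k/n$. The bandwidth may be selected from $J$ prespecified values if $\gamma$ is divided by $J$. For scalar data, Theorem 3(iii) gives false discovery rate control with an empirical null, without a sparsity assumption.

## 3. SHARPNESS AND COMPARISON WITH TRIMMING

The constant in (2) cannot be improved by any estimator that is root-$n$ accurate on clean data. The restriction on $\rho$ for general norms is also needed for our fit.

PROPOSITION 1. *(i) Consider scalar data and $\kappa>(1-\rho)/\rho$. Suppose that estimators $\hat m$ and $\hat S$ satisfy (4) with probability at least $0.9$ under every model (1) with at most $\rho n$ outliers. Then, for some $c>0$ and all large $n$, $\hat S\ge1+cn^{-1/3}$ with probability at least $2/3$ when the data are independent $N(0,1)$.*

*(ii) Let $2/(\pi+2)<\rho<1/2$ and $0<\alpha<1$. There is a bivariate model with outlier fraction $\rho$ in which the maximum-norm rule of nominal level $\alpha$, based on the fit in Definition 1, has false positive rate above $\alpha$.*

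One might expect every reasonable robust covariance estimate to be inflated by mean shifts. This is false for the standard trimmed estimator.

PROPOSITION 2. *Let $d\ge2$ and $1/3<\rho<1/2$. Draw observations from $N(0,I_d)$ and, independently with probability $\rho$, shift each by $\pm\tau$ in the second coordinate, with equally likely signs. For all sufficiently small $\tau>0$, the minimum covariance determinant functional with coverage one half and the normal consistency factor has $S_{11}<1$. The Bonferroni chi-squared rule based on its sample version then has familywise error rate tending to one, at every nominal level.*

Our results have limitations. They use Gaussian errors whose covariance is shared by the outliers. When $\omega$ is not small, the tests can lose power relative to an oracle. The theory concerns a global maximizer of $\hat K$, which in practice would be sought by iterating the weighted mean from several starts. Finally, the constants are not optimized: Algorithm 1 always stops if $e_n\ge1/7$, so its guarantee is useful only in large samples. We report no simulations.

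## APPENDIX

### *A lemma on the weights*

Rescale so that $h=1$, and let $\Gamma=I+\Sigma$. Fix $m$ and put $u_j=\Gamma^{-1/2}(\mu_j-m)$. Completing the square gives

$$
E\{w_j(m)\}=(\det\Gamma)^{-1/2}\exp(-\|u_j\|^2/2).
$$

Under its law tilted by $w_j(m)$, the curve $X_j-m$ is Gaussian with mean $\Gamma^{-1/2}u_j$ and covariance $I-\Gamma^{-1}$. Both $K$ and $\hat K$ attain their maxima, because projection onto the convex hull of finitely many points reduces the distance to each of them.

Let $E_*$ average over the $u_j$ with weights proportional to $\exp(-\|u_j\|^2/2)$. Write $r=E_*(u)$, $V=E_*(u^{\otimes2})$ and $D=I-C(m)$. Then

$$
\nabla K(m)=K(m)\Gamma^{-1/2}r,\qquad D=\Gamma^{-1/2}(I-V)\Gamma^{-1/2}, \tag{A1}
$$

$$
K(m+\Gamma^{1/2}v)=K(m)\,E_*\exp(\langle u,v\rangle-\|v\|^2/2). \tag{A2}
$$

Split the empirical distribution of the $\mu_j$ into an atom of mass exactly $1-\rho$ at $\mu_0$ and a remainder of mass $\rho$. On the atom $u=-c$, where $c=\Gamma^{-1/2}(m-\mu_0)$. Let $a$ be the $E_*$-probability of the atom, and put

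$$
k=a/(1-a),\qquad k_0=(1-\rho)/\rho,\qquad\beta=\|c\|,\qquad\zeta=\sup K/K(m)-1 .
$$

LEMMA A1. *(i) $a\ge1-\rho-\zeta/\{4(1-2\rho)\}$.*

*(ii) $V\succeq k(c+r)^{\otimes2}$.*

*(iii) There is a constant $C$, depending only on $\rho$, such that $\operatorname{tr}V\le1/k_0+C\zeta^{1/2}$ whenever $\zeta\le1/C$.*

*Proof.* Define $R\ge0$ by $\exp(R^2/2)=E_*\{\exp(\|u\|^2/2)\mid\text{remainder}\}$. The definition of the weights and Jensen's inequality give

$$
R^2=\beta^2+2\log(k/k_0),\qquad E_*(\|u\|^2\mid\text{remainder})\le R^2. \tag{A3}
$$

For (i), we may assume that $a<1-\rho$. Then $k<k_0$ and $R<\beta$. Take $v=-(\beta-R)c/\beta$ in (A2). By Jensen's inequality and (A3), the conditional mean of $\exp\langle u,v\rangle$ on the remainder is at least $\exp\{-(\beta-R)R\}$. Hence

$$
\begin{aligned}
1+\zeta&\ge a\,e^{(\beta^2-R^2)/2}+(1-a)\,e^{-(\beta^2-R^2)/2}\\
&=(1-a)k_0+a/k_0=1+(1-\rho-a)\frac{1-2\rho}{\rho(1-\rho)} .
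\end{aligned}
$$

Since $\rho(1-\rho)\le1/4$, this proves (i).

A random variable with an atom of mass $a$ at distance $x$ from its mean has variance at least $kx^2$, by the Cauchy–Schwarz inequality. Applying this to each projection of $u$ proves (ii).

For (iii), take $v=r$ in (A2). Jensen's inequality gives $\|r\|^2\le2\zeta$. By (i), $k\ge(1+k_0)/2>1$ when $\zeta$ is small. Since $r=-ac+(1-a)E_*(u\mid\text{remainder})$, we have

$$
\beta\le R/k+2\|r\| .
$$

Also $R/k\le\beta/k+1$ by (A3), so $\beta$ and $R/k$ are bounded in terms of $\rho$. Squaring the last display and using (A3) gives $\beta^2\le2\log(k/k_0)/(k^2-1)+C\zeta^{1/2}$. Therefore

$$
\operatorname{tr}V\le a\beta^2+(1-a)R^2=\beta^2+\frac{2\log(k/k_0)}{1+k}\le\frac{2k\log(k/k_0)}{k^2-1}+C\zeta^{1/2}.
$$

The last fraction is negative if $k<k_0$. Otherwise $2\log(k/k_0)\le k/k_0-k_0/k$, so it is at most $1/k_0$. $\square$

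### *Proof of Theorem 1*

At a global maximizer, $\zeta=0$ and $r=0$. Lemma A1 gives $k\ge k_0$ and $k_0c^{\otimes2}\preceq V\preceq I/k_0$. By (A1), $D$ is bounded below by a positive multiple of $I$, so $\|C(m)\|<1$, and

$$
S+I=D^{-1}=\Gamma^{1/2}(I-V)^{-1}\Gamma^{1/2}.
$$

The result follows from $I+V\preceq(I-V)^{-1}\preceq\{1+\rho/(1-2\rho)\}I$. $\square$

### *Proof of Theorem 2*

We may assume that the dimension is finite and $\Sigma$ is nonsingular. Indeed, project onto a finite basis and add the same small multiple of the identity to $\Sigma$ and $S$. The resulting laws converge weakly, so the inequalities pass to the limit at continuity points, and then everywhere by right-continuity. We may also take $S=\Sigma+\kappa b^{\otimes2}$. In (i) this follows from monotonicity of the inverse. In (ii) and (iii) it follows from the inequality of Anderson (1955), by which increasing a Gaussian covariance reduces the probability of a symmetric convex set.

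Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $Z$ and $Z'$ be independent standard normal variables, independent of $\varepsilon$. We use the inequality of Ehrhard (1983): for a Gaussian measure $P$, the function $\Phi^{-1}\{P(\cdot)\}$ is concave under Minkowski combinations of convex sets.

*Part* (ii). Absorb $B$ into the vectors before making the above reductions. For $0\le u\le1$, let

$$
Q_u=\|\varepsilon+u^{1/2}Zb-(1-u)^{1/2}b\|^2,\qquad\Sigma_u=\Sigma+ub^{\otimes2}.
$$

With $g_u(s)=b^{\mathrm T}(I+2s\Sigma_u)^{-1}b$, the Laplace transform of $Q_u$ is

$$
\mathcal L_u(s)=\det(I+2s\Sigma_u)^{-1/2}\exp\{-s(1-u)g_u(s)\}.
$$

Since $\partial_u\log\det(I+2s\Sigma_u)=2sg_u$ and $\partial_ug_u=-2sg_u^2$, we obtain $\partial_u\mathcal L_u=2(1-u)s^2g_u^2\mathcal L_u$. Let $\lambda_j$ be the eigenvalues of $\Sigma_u$ and $b_j$ the coordinates of $b$ in its eigenbasis. Inverting the transform gives

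$$
\partial_u\,\mathrm{pr}(Q_u>t)=-2(1-u)\sum_{j,l}b_j^2b_l^2\,f_{jl}'(t), \tag{A4}
$$

where $f_{jl}$ is the density of $W=Q_u+\lambda_j\chi^2_2+\lambda_l\chi^2_2$, with independent summands.

The variable $W$ is the squared norm of a Gaussian vector. By Ehrhard's inequality, $\psi(x)=\Phi^{-1}\{\mathrm{pr}(W^{1/2}\le x)\}$ is concave and increasing. The density $\phi(\psi)\psi'$ of $W^{1/2}$ is therefore nonincreasing beyond the median, and so is the density of $W$. Moreover, $W^{1/2}$ is distributed as the convex function $\psi^{-1}(Z)$, so its median is at most its mean, and hence at most $(EW)^{1/2}$. Thus

$$
f_{jl}'(t)\le0\qquad(t\ge EW=\operatorname{tr}S+2\lambda_j+2\lambda_l). \tag{A5}
$$

By (A4), $\mathrm{pr}(Q_0>t)\le\mathrm{pr}(Q_1>t)$ for $t\ge t_0=\operatorname{tr}S+4\|S\|$. This extends to singular $\Sigma$ by approximation.

It remains to treat $t<t_0$. Write $\|\xi\|^2=\sum_js_jZ_j^2$ with $s_1\ge s_2\ge\cdots$. The inequality just proved, with $b$ along the last coordinate and $\Sigma$ vanishing there, shows that replacing the last term by its mean cannot increase the probability of exceeding $t_0$. Repeating this for all terms but the first gives $\mathrm{pr}(\|\xi\|^2>t_0)\ge\mathrm{pr}(\chi_1^2>5)$. This proves (3).

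*Part* (i). Transform so that $S=I$ and $b$ lies along the first axis. Then $\Sigma_u=\operatorname{diag}(v,1,\ldots,1)$ for some $v=v(u)\in(0,1]$, and $(1-u)\|b\|^2=1-v$. Only $f=f_{11}$ appears in (A4). It is the density of $W=Q_u+v\chi^2_4$, whose mean is $d+4v$. If $v\le1/2$, then (A5) gives $f'(t)\le0$ for $t\ge d+2$.

For $v>1/2$, let $f_1$, $f_2$ and $f_3$ be the densities of $W+v\chi^2_2$, $W+v\chi^2_4$ and $W+\chi^2_2$. The Laplace transform $\mathcal L$ of $W$ satisfies

$$
-\frac{\mathcal L'(s)}{\mathcal L(s)}=\frac{5v}{1+2sv}+\frac{1-v}{(1+2sv)^2}+\frac{d-1}{1+2s},
$$

so $tf=5vf_1+(1-v)f_2+(d-1)f_3$. Differentiate this identity, use

$$
2vf_1'=f-f_1,\qquad2vf_2'=f_1-f_2,\qquad2f_3'=f-f_3,
$$

and eliminate $f_3$. The result is

$$
2tf'=(d+2-t)f-(1-v)\{(5-1/v)f_1+(1/v-1)f_2\}. \tag{A6}
$$

This is nonpositive for $t\ge d+2$, so (A4) proves the inequality.

If $0<t<d+2$, then (A6) is positive for $v$ near one, and the inequality is reversed for small $b\ne0$. Finally, taking $\Sigma=\operatorname{diag}(0,1,\ldots,1)$ and $t=d+2$ shows that $\mathrm{pr}(\chi^2_d>d+2)$ is nondecreasing in $d$. It exceeds $0.083$ at $d=1$.

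*Part* (iii). We may assume that $t>0$ and $q\not\equiv0$. The function $\psi(s)=\Phi^{-1}[\mathrm{pr}\{q(\varepsilon+sb)\le t\}]$ is finite and even, and it is concave by Ehrhard's inequality. With $x=\psi(1)$, there is thus $y\ge0$ such that $\psi(s)\le x-y(|s|-1)$ for all $s$.

Put $Y=(\pi/2)^{1/2}|Z'|-1$, so that $EY=0$. Since $\xi$ is distributed as $\varepsilon+(\pi/2)^{1/2}Z'b$,

$$
\mathrm{pr}\{q(\xi)>t\}\ge J(y)=\mathrm{pr}(Z+yY>x),\qquad J(0)=\mathrm{pr}\{q(\varepsilon-b)>t\}.
$$

If $y\ge x$, then $J(y)\ge\mathrm{pr}(Z>0,\,Y\ge1)=1-\Phi\{(8/\pi)^{1/2}\}>0.055$.

Suppose instead that $0\le y<x$. For $z\ge0$,

$$
J'(z)=\phi(x)\,E\big\{Y(e^{xzY-z^2Y^2/2}-1)\big\}\ge\phi(x)\big\{xzE(Y_+^2)-z^2E(Y_+^3)/2\big\},
$$

because the integrand is nonnegative when $Y<0$, and $e^s-1\ge s$. The hazard rate of $Y$ is increasing and exceeds $1.08$ at zero. Hence

$$
E(Y_+^3)=3\int_0^\infty s^2\,\mathrm{pr}(Y>s)\,ds\le3E(Y_+^2).
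$$

Integration over $z$ gives $J(y)-J(0)\ge\phi(x)y^2(x-y)E(Y_+^2)/2\ge0$. $\square$

### *Proof of Theorem 3*

Take $h=1$ and use the feature map of the Gaussian kernel,

$$
\Psi_m(x)=e^{-\|x-m\|^2/2}\bigoplus_{l\ge0}(x-m)^{\otimes l}/(l!)^{1/2}.
$$

It satisfies $\langle\Psi_m(x),\Psi_m(y)\rangle=\exp(-\|x-y\|^2/2)$. Consequently

$$
e=\Big\|n^{-1}\sum_j\{\Psi_m(X_j)-E\Psi_m(X_j)\}\Big\|
$$

does not depend on $m$. We have $E(e^2)\le1/n$, and changing one curve changes $e$ by at most $2^{1/2}/n$. The bounded differences inequality (McDiarmid, 1989) gives $e\le e_n$ with probability at least $1-\gamma$. We work on this event; the remarks after Theorem 4 follow from the same bounds.

The first three components of $\Psi_m$ show that, for all $m$,

$$
|\hat K-K|^2+\|\nabla\hat K-\nabla K\|^2+\|\hat K\hat C-KC\|_{\rm HS}^2/2\le e_n^2, \tag{A7}
$$

where HS denotes the Hilbert–Schmidt norm. Evaluate all quantities at $\hat m$, put $\hat D=I-\hat C$, and suppose that the algorithm does not stop. Then $\eta<1/7$ and $\hat D-7\eta I=(\hat S+I)^{-1}$ is positive definite. From (A7), (A1) and $\nabla\hat K(\hat m)=0$,

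$$
\zeta\le\frac{2\eta}{1-\eta},\qquad\|\Gamma^{-1/2}r\|\le\frac{\eta}{1-\eta},\qquad\|KD-\hat K\hat D\|\le3^{1/2}\eta\hat K. \tag{A8}
$$

Since $\hat K/K\ge1-\eta$ and $\hat D\preceq I$, the last bound gives

$$
D\succeq(1-\eta)(\hat D-3^{1/2}\eta I)\succeq\hat D-3\eta I .
$$

In particular $D$ is positive definite, so $V\preceq I$. Lemma A1(i) and Step 2 give

$$
a\ge1-\rho-\eta/(1-2\rho)\ge\kappa/(1+\kappa).
$$

Lemma A1(ii) then yields $\kappa(c+r)^{\otimes2}\preceq V$.

Put $x=\Gamma^{-1/2}(c+r)$ and $y=\Gamma^{-1/2}r$. We have $\|x\|\le\kappa^{-1/2}$ and $\|y\|\le7\eta/6\le1/6$. As $\kappa\le\pi/2$,

$$
\kappa(x-y)^{\otimes2}\preceq\kappa x^{\otimes2}+(2\kappa^{1/2}\|y\|+\kappa\|y\|^2)I\preceq\Gamma^{-1/2}V\Gamma^{-1/2}+4\eta I .
$$

It follows that

$$
\Gamma^{-1/2}(I-\kappa c^{\otimes2})\Gamma^{-1/2}\succeq D-4\eta I\succeq\hat D-7\eta I=(\hat S+I)^{-1}.
$$

Inverting, and using $(I-\kappa c^{\otimes2})^{-1}\succeq I+\kappa c^{\otimes2}$, proves (4).

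Now condition on a reference sample for which the algorithm stops or (4) holds. The map $A$ and the norm $q$ are then fixed. Theorem 2 shows that the $p$-value $P$ of a regular curve satisfies $\mathrm{pr}(P\le s)\le s$ for all $s\le\alpha$. This proves (i), and a union bound proves (ii). The $p$-values in a batch are conditionally independent, and the Benjamini–Hochberg procedure uses only thresholds at most $\alpha$. Its conditional false discovery rate is therefore at most $\alpha$, which proves (iii). $\square$

### *Proof of Theorem 4*

Take $h=1$, work on the event (A7), and let $C$ denote constants depending only on $\rho$, $\kappa$ and $M$. Since $\det\Gamma\le e^M$,

$$
\hat K(\hat m)\ge K(\mu_0)-e_n\ge e^{-M/2}/2-e_n .
$$

Thus $\eta\le Ce_n$ when $e_n$ is small, and (A8) holds. Lemma A1 gives $a\ge1/2$ and $\operatorname{tr}V\le1-1/C$. Hence $I/C\preceq D\preceq I$, and (A7) and (A8) give $\|\hat D-D\|\le3\eta$. For small $e_n$ the algorithm therefore does not stop.

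We have $a\beta^2\le\operatorname{tr}V$, so $\beta\le2^{1/2}$. Moreover, $n^{-1}\sum_j\exp(-\|u_j\|^2/2)\ge(1-\rho)/(1+\zeta)\ge1/4$. For an outlier, put $\delta_j=\|\Gamma^{-1/2}(\mu_j-\mu_0)\|$. Then $\delta_j\le\|u_j\|+2^{1/2}$, and so

$$
(1+\|u_j\|^2)\exp(-\|u_j\|^2/2)\le C\exp(-\delta_j^2/4).
$$

The outliers thus contribute at most $C\omega$ to $r$ and to $\operatorname{tr}V$. Together with (A8), this gives $\beta\le C(\omega+e_n)$ and $\operatorname{tr}V\le\beta^2+C\omega$. Finally, $\|D^{-1}-\Gamma\|\le C\|V\|$ and $\|(\hat D-7\eta I)^{-1}-D^{-1}\|\le C\eta$, which proves the bound. $\square$

### *Proof of Proposition 1*

(i) Choose $\rho'<\rho$ with $k'=(1-\rho')/\rho'<\kappa$. Let $\Theta$ equal $k'^{-1/2}$ with probability $1-\rho'$ and $-k'^{1/2}$ otherwise. It has mean zero and variance one. Let $P_\pm$ be the law of $(1-s)^{1/2}Z\pm s^{1/2}\Theta$. In terms of the Hermite polynomials $H_l$, its chi-squared divergence from $N(0,1)$ is

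$$
\sum_{l\ge3}s^l\{EH_l(\Theta)\}^2/l!=O(s^3).
$$

For $s$ a small multiple of $n^{-1/3}$, both $n$-fold products are within total variation distance $0.05$ of the clean model.

Under $P_\pm$, conditionally on the labels, the data follow (1) with $\mu_0=\pm(s/k')^{1/2}$ and $\Sigma=1-s$. There are at most $\rho n$ outliers with probability tending to one. Under the clean model, both versions of (4) therefore hold with probability at least $0.7-o(1)$. Together they imply $\hat S\ge1+s(\kappa/k'-1)$.

(ii) Take $\Sigma=\operatorname{diag}(1,0)$ and shift a fraction $\rho$ of the observations by $\tau$ in the second coordinate. As $\tau\to0$, (A1) gives $m-\mu_0=(0,\rho\tau+o(\tau))^{\mathrm T}$ and $S=\operatorname{diag}\{1,\rho(1-\rho)\tau^2+o(\tau^2)\}$.

Use $q(x)=|x_1|+|x_2|$, which is the maximum norm in the coordinates $x_1\pm x_2$. The threshold is

$$
\Phi^{-1}(1-\alpha/2)+\{2\rho(1-\rho)/\pi\}^{1/2}\tau+o(\tau),
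$$

whereas a regular observation has statistic $|Z|+\rho\tau+o(\tau)$. The level is exceeded for small $\tau$ when $\rho^2>2\rho(1-\rho)/\pi$, that is, when $\rho>2/(\pi+2)$. $\square$

### *Proof of Proposition 2*

We use the following known properties of the minimum covariance determinant (Cator & Lopuhaä, 2010, 2012). The functional is continuous at the normal law. It solves estimating equations that involve integrals over an ellipsoid, are continuously differentiable for smooth densities, and have a nonsingular derivative at the normal law. The sample version is consistent wherever the functional is unique.

Let $F_l(\cdot\,;\lambda)$ be the noncentral $\chi^2_l$ distribution function, let $t$ be the median of $\chi^2_d$, and put $F_l=F_l(t;0)$. At $N(0,I_d)$, the influence function of $S_{11}$ is (Croux & Haesbroeck, 1999)

$$
\mathrm{IF}(x)=1(\|x\|^2\le t)\Big\{\frac{x_1^2-\|x\|^2/d}{F_{d+4}}+\frac{\|x\|^2-t}{dF_{d+2}}\Big\}+\text{constant}.
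$$

Rescale the second coordinate to unit variance. By affine equivariance this does not affect $S_{11}$. The ratio of the resulting density to the standard normal density is $1+(\rho-3\rho^2)\tau^4H_4(x_2)/24+O(\tau^6)$, locally uniformly. By the implicit function theorem, the functional is unique for small $\tau$, and

$$
S_{11}=1+(\rho-3\rho^2)\tau^4G+o(\tau^4),\qquad G=E\{\mathrm{IF}(Z)H_4(Z_2)\}/24,
$$

where now $Z\sim N(0,I_d)$.

The constant $G$ is the coefficient of $\lambda^2$ in the mean of $\mathrm{IF}$ when the second coordinate of $Z$ is shifted by $\lambda^{1/2}$. Using $\partial_\lambda F_l(t;\lambda)=\{F_{l+2}(t;\lambda)-F_l(t;\lambda)\}/2$, that mean equals

$$
\frac1d\Big\{\int_0^\lambda\frac{F_{d+2}(t;u)}{F_{d+2}}\,du-\lambda\frac{F_{d+4}(t;\lambda)}{F_{d+4}}\Big\}.
$$

Hence $G=(2g_{d+4}-g_{d+2})/(4d)$, where $g_l=1-F_{l+2}/F_l$. The series

$$
1/g_l=\sum_{j\ge0}\frac{(t/2)^j}{(l/2+1)\cdots(l/2+j)}
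$$

decreases in $l$, so $G>0$. Since $\rho>1/3$, we obtain $S_{11}<1$ for small $\tau$.

Fix such a $\tau$. The squared robust distance of $X_i$ is at least $(X_{i1}-\hat m_1)^2/\hat S_{11}$. The maximum of this quantity over the regular observations is $\{2/S_{11}+o_p(1)\}\log N$. The Bonferroni threshold is $\{2+o(1)\}\log N$, so a regular observation is flagged with probability tending to one. $\square$
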